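# Complexity Dichotomies for Semialgebraic Blocks Coupled by a Fixed Number of Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a linear function of $N$ blocks, each ranging over a fixed compact semialgebraic set $K$, under a fixed number of linear coupling constraints. An error $\epsilon$, given in binary, is allowed in the objective and the constraints. The model includes separable quadratic programs with arbitrarily many nonconvex constraints. Sakaue, Nakatsukasa, Takeda and Iwata solved problems with two quadratic constraints by listing all candidate solutions through linear algebra. We determine which blocks admit a comparable method when many of them are coupled.

The criterion is the two-piece property: every closed half-space meets $K$ in a connected set. If it holds, the problem is in NC. If it fails, the problem is P-hard for some fixed number of constraints, and approximate descriptions of the attainable values can require exponential size. If it fails and $K$ is a $C^2$ manifold without boundary, or is in convex position, the problem is NP-hard. This holds even when the failure is invisible to the Lagrangian dual. The extra hypothesis cannot be dropped unless P = NP, since some blocks defined by two quadratic inequalities give P-complete problems.

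**Key words.** nonconvex optimization, quadratically constrained quadratic programming, two-piece property, Shapley–Folkman lemma, complexity dichotomy

**AMS subject classifications.** 90C26, 90C60, 68Q17, 14P10

## 1. Introduction.

Our subject is the problem

$$\underset{x_1,\dots,x_N\in K}{\text{minimize}}\quad \sum_{j=1}^N c_{0j}^\top x_j\qquad\text{subject to}\quad \sum_{j=1}^N c_{ij}^\top x_j\le b_i\quad(i=1,\dots,m). \tag{1.1}$$

The compact set $K\subset\mathbb R^p$ and the number $m$ are fixed, and the input consists of the rational coefficients. Nonlinear functions are included. If the blocks range over $X$, and the objective and constraints are combinations of fixed polynomials $\phi_1,\dots,\phi_p$, take $K=\phi(X)$.

To *solve* (1.1) for a given rational $\epsilon>0$ means to do one of two things. The first is to report correctly that the problem is infeasible. The second is to return a point within $\epsilon$ of some $x\in K^N$ that violates each constraint by at most $\epsilon$ and whose value exceeds the optimum by at most $\epsilon$. The tolerance is natural: when $K$ is a circle and $m=0$, exact solution already involves comparing sums of square roots.

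Problems with a fixed total number of quadratic constraints are solvable in polynomial time, by work of Barvinok [4], Grigoriev and Pasechnik [15] and Bienstock [8]; see also [12]. For two constraints, one of them strictly convex, Sakaue, Nakatsukasa, Takeda and Iwata [21] gave a direct method. They obtain all Lagrange multipliers as eigenvalues, solve a linear system for each, and compare the results. They close by asking about more constraints.

Once the number of nonconvex constraints grows, as in (1.1), there can be exponentially many KKT points. The choice $K=\{0,1\}$ gives the knapsack problem. The usual theory therefore bounds the duality gap through the Shapley–Folkman lemma [22, 2, 13], or gives conditions under which a relaxation is exact [16]. We ask instead which blocks allow global solution to high accuracy, duality gap or not.

The answer is a notion from the geometry of tight immersions [3, 11]. A compact set has the *two-piece property* (TPP) if its intersection with every closed half-space is connected or empty. Convex sets and spheres of positive dimension are examples.

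We need three more definitions.

- An *$\epsilon$-description* of $S\subset\mathbb R^d$ is a quantifier-free formula, with densely written polynomials, that defines a set within Hausdorff distance $\epsilon$ of $S$.
- $K$ is *in convex position* if each of its points is an extreme point of its convex hull.
- $K$ satisfies the *ratio condition* if there is one $t\in(0,1)$ such that $(1-t)x+ty\in K$ whenever $x,y$ are strict local minimizers on $K$ of the same linear function.

**THEOREM 1.1.** *Let $K\subset\mathbb R^p$ be a nonempty compact semialgebraic set defined over $\mathbb Q$.*

(a) *If $K$ has the TPP, then (1.1) can be solved in NC for every fixed $m$. For every fixed $d$, an $\epsilon$-description of $A_1K+\dots+A_NK$ can be computed in NC from $\epsilon$ and $A_1,\dots,A_N\in\mathbb Q^{d\times p}$.*

(b) *If $K$ lacks the TPP, then (1.1) is P-hard under NC reductions for $m=2p+10$. For $d=p+5$ there are sums with $O(N)$-bit entries whose $\epsilon$-descriptions, for some $\epsilon=2^{-O(N)}$, all have size $2^{\Omega(N)}$.*

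(c) *If $K$ lacks the TPP and fails the ratio condition, then (1.1) is NP-hard for some fixed $m$. The second hypothesis follows from the first if $K$ is in convex position or is a $C^2$ submanifold without boundary.*

Manifolds are understood to have the same dimension at every point.

Unless P = NC, the TPP thus characterizes parallel solvability among all compact semialgebraic blocks. Determinants, eigenvalue approximation and linear systems are all in NC, so this marks the limit of methods that use a bounded number of rounds of such operations. The dichotomy for description size needs no complexity assumption. Unless P = NP, the TPP also characterizes polynomial-time solvability among smooth blocks. These include all compact sets defined by polynomial equations with linearly independent gradients.

The main difficulty in (b) and (c) is that the TPP can fail deep inside the convex hull. Two concentric circles give the same Lagrangian dual as the outer circle alone, and every nonzero linear function has a unique minimizer on them. Nevertheless they give an NP-hard problem. We show that a single strict local minimizer that is not global lets us pack arbitrarily many constraints into a fixed number. For integer variables, packing by rapidly decreasing weights is classical, as are linear encodings of gates (see [14]). Here the variables are continuous, and a tiny motion of one block could cancel a large error in the next.

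Part (a) rests on two results. The first is an exact counterpart of the Shapley–Folkman lemma: at a global solution, all but $m$ blocks globally minimize a common Lagrangian. It is analogous to Yuan's bound on the negative eigenvalues of the Lagrangian Hessian [24] and to the second-order open mapping theorem in [1, Chapter 20]. The second is a rational approximation of semialgebraic functions at a cost polynomial in $\log\epsilon^{-1}$. The closest earlier results known to us are Vigneron's scheme for sums of algebraic functions, which is polynomial in $\epsilon^{-1}$ [23], and the parametrizations of Binyamini and Novikov [9].

Sections 2 and 3 establish these two results, and Section 4 assembles the algorithm. Section 5 proves the lower bounds. Section 6 gives examples, one of which relies on Appendix A.

*Notation.* We write $\|\cdot\|$ for the maximum norm and $\|\cdot\|_2$ for the Euclidean norm. Distances refer to the former unless stated otherwise. Sums of sets are Minkowski sums.

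## 2. Finding the multipliers.

### 2.1. Assumptions.

Throughout, $K$ is as in Theorem 1.1, and we work in the bit model. When the total number of real variables, free and quantified, is bounded by a constant, the following tasks are in NC:

- computing determinants of matrices with polynomial entries [7];
- listing the sign vectors realized by a family of polynomials, and eliminating quantifiers [6, 20];
- approximating the roots of a univariate polynomial to a prescribed number of bits [18].

We also use three standard facts [5, 10]. A set defined by $s$ polynomials of degree at most $D$ in $\mathbb R^d$ has at most $(2sD)^{O(d)}$ components. A first-order condition over $\mathbb Q$ with a real solution has a real algebraic solution. Finally, if $\bar z$ is a strict local minimizer of an affine function $L$ on a compact semialgebraic set, then $L(z)-L(\bar z)\ge\|z-\bar z\|^q$ on that set near $\bar z$, for some integer $q$. This is the Łojasiewicz inequality.

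### 2.2. A multiplier rule with few exceptions.

For a nonempty compact $C\subset\mathbb R^d$, let $C[\lambda]$ be the set of minimizers of $\lambda^\top y$ on $C$. The next observation goes back to Kuiper (see [11]).

**LEMMA 2.1.** *If $C$ has the TPP, so does $C[\lambda]$.*

*Proof.* Let $\gamma=\min_{y\in C}\lambda^\top y$. The set $C[\lambda]\cap\{\mu^\top y\le c\}$ is the intersection over $t>0$ of the sets $C\cap\{t(\lambda^\top y-\gamma)+\mu^\top y\le c\}$. These are nested, compact, and connected or empty. ∎

**THEOREM 2.2.** *Let $K_1,\dots,K_N\subset\mathbb R^d$ be compact sets with the TPP, and let $y_j\in K_j$. If $\sum_jy_j$ is a boundary point of $\sum_jK_j$, then there is $\lambda\ne0$ such that $y_j\in K_j[\lambda]$ for all but at most $d-1$ indices $j$.*

*Proof.* Translate so that every $y_j=0$, and let $R$ bound the Euclidean norm on all $K_j$. Put $h_j(\lambda)=-\min_{y\in K_j}\lambda^\top y\ge0$.

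Suppose that the conclusion fails. Then the $d$th largest of the numbers $h_j(\lambda)$ is positive and continuous on the Euclidean unit sphere $\Sigma$, so it exceeds some $\delta>0$. Every $\lambda\in\Sigma$ therefore lies in at least $d$ of the open sets $O_j=\{\lambda\in\Sigma:h_j(\lambda)>\delta\}$. We show that $\sum_jK_j$ contains a ball about the origin.

We use shifted grids, as in the Kolmogorov–Ostrand covering argument [19]. Fix a rational $\rho>0$ with $NR\rho\sqrt d\le\delta/2$ and a transcendental number $\xi$. The $j$th grid consists of the hyperplanes on which some coordinate lies in $\xi+\rho(j/N+\mathbb Z)$. A point on $d$ different grids has all its coordinates in $\xi+\mathbb Q$, so it is not on $\Sigma$. Hence the sets $V_j$, obtained by removing the $j$th grid from $O_j$, cover $\Sigma$. Choose continuous $\psi_j:\Sigma\to[0,1]$ with compact support in $V_j$ and $\max_j\psi_j\equiv1$.

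Let $\eta>0$. For each open cube $Q$ of the $j$th grid that meets $O_j$, choose $\lambda_Q\in Q\cap O_j$. The set $K_j\cap\{\lambda_Q^\top y\le0\}$ is connected. So there is a polygonal path $\gamma_Q:[0,1]\to\mathbb R^d$ from $0$ to a point of $K_j[\lambda_Q]$, with vertices in this set and edges shorter than $\eta$. For $t\in[0,1]$ and $\lambda\in\Sigma$, define

$$\Gamma_j(t\lambda)=\begin{cases}\gamma_Q(t\psi_j(\lambda))&\text{if }\lambda\in Q\cap O_j,\\0&\text{if }\lambda\notin V_j.\end{cases}$$

This map is continuous on the unit ball, and its values lie within $\eta$ of $K_j$.

Let $\Gamma=\sum_j\Gamma_j$ and $\lambda\in\Sigma$. For each $j$ with $\lambda\in V_j$ we have $\lambda_Q^\top\Gamma_j(\lambda)\le0$, and this number is less than $-\delta$ if $\psi_j(\lambda)=1$. Since $\|\lambda-\lambda_Q\|_2\le\rho\sqrt d$, we obtain $\lambda^\top\Gamma(\lambda)\le-\delta/2$.

If $\|z\|_2<\delta/2$, the vector field $\Gamma-z$ thus points inward on $\Sigma$, and it has a zero by Brouwer's theorem. So $z$ is within $N\eta$ of the compact set $\sum_jK_j$. Letting $\eta\to0$ shows that $0$ is an interior point, a contradiction. ∎

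At a global solution of (1.1), the vector of objective and constraint values is such a boundary point, with $d=m+1$.

### 2.3. Parametrizing the whole sum.

For a matrix $\Lambda$ with rows $\lambda_1^\top,\lambda_2^\top,\dots$, write $K_j[\Lambda]=K_j[\lambda_1][\lambda_2]\cdots$. Let $s_j(\Lambda)$ be the lexicographically smallest point of this set. Appending zero rows to $\Lambda$, or scaling rows by positive numbers, changes nothing.

**LEMMA 2.3.** *Let $K_1,\dots,K_N\subset\mathbb R^d$ be nonempty compact sets with the TPP. Every $y\in\sum_jK_j$ can be written as*

$$y=\sum_{j\in E}y_j+\sum_{a=0}^d\ \sum_{j\in I_a}s_j(\Lambda_a), \tag{2.1}$$

*where $|E|\le d(d+1)/2$, $y_j\in K_j$, $\Lambda_a\in[-1,1]^{d\times d}$, and $I_0,\dots,I_d$ split the ordered set $\{1,\dots,N\}\setminus E$ into consecutive, possibly empty, runs.*

*Proof.* We prove the following by induction on $r$, for any number of summands. If $V=\ker\Lambda$ has dimension $r$, the rows of $\Lambda$ are independent, and $y\in\sum_jK_j[\Lambda]$, then $r(r+1)/2$ exceptional indices and $r+1$ runs suffice. The lemma is the case $r=d$. For $r=0$, all summands are points.

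Let $r\ge1$. Take the largest $i\ge0$ for which

$$y':=y-\sum_{j\le i}s_j(\Lambda)\in\sum_{j>i}K_j[\Lambda].$$

If $i=N$, we are done. Otherwise put $M=\sum_{j>i+1}K_j[\Lambda]$. The set $y'-K_{i+1}[\Lambda]$ is connected by Lemma 2.1. It meets $M$, and by the choice of $i$ it is not contained in $M$. Both sets lie in one translate of $V$. Hence $y'-y_{i+1}$ is a boundary point of $M$ in that translate for some $y_{i+1}\in K_{i+1}[\Lambda]$.

Write this point as $\sum_{j>i+1}y_j$ with $y_j\in K_j[\Lambda]$, and apply Theorem 2.2 in $V$. We get a nonzero $\lambda\in V$ with $y_j\in K_j[\Lambda][\lambda]$ for all but $r-1$ indices. Declare these indices and $i+1$ exceptional, and let $\{1,\dots,i\}$ be the first run. Apply the induction hypothesis to the remaining summands, with the row $\lambda^\top$ appended to $\Lambda$. ∎

## 3. Replacing algebraic functions by rational functions.

Formula (2.1) has a bounded number of real parameters, but the sum can have exponential algebraic degree. Degrees of rational functions only add under summation. We therefore approximate each term by rational functions.

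### 3.1. Telling roots apart by derivatives.

Thom's lemma distinguishes real roots by the signs of derivatives [5]. We need a version for complex roots.

**LEMMA 3.1.** *Let $q$ be a polynomial of degree $D$ whose roots have modulus at most $B$, where $B\ge1$. Let $z_0\ne z$ be roots with $|q'(z_0)|\ge\tau>0$, and put $\nu=\tau(2B)^{-D}$. Then for some $1\le l\le D$,*

$$|q^{(l)}(z)-q^{(l)}(z_0)|>\tfrac14\big(|q^{(l)}(z_0)|+\nu\big).$$

*Proof.* Put $h=z-z_0$, $a_l=h^lq^{(l)}(z_0)$ and $b_l=h^l(q^{(l)}(z)-q^{(l)}(z_0))$. Then $b_0=0$ and $A:=\max_{l\ge1}|a_l|\ge\tau|h|>0$. If the claim fails, then $|b_l|\le(A+\tau|h|)/4\le A/2$ for all $l$.

Write $x/(e^x-1)=\sum_i\beta_ix^i$, so that $\sum_i|\beta_i|=\frac52-\frac12\cot\frac12<2$. On polynomials we have the operator identity $h\partial=\sum_i\beta_i(h\partial)^i(e^{h\partial}-1)$. It gives $a_{l+1}=\sum_i\beta_ib_{l+i}$ for $l\ge0$. Thus $A<A$, a contradiction. ∎

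### 3.2. Constructing the approximations.

**THEOREM 3.2.** *Fix $k$. Given quantifier-free formulas for the graphs of $s_1,\dots,s_M:\mathbb R^k\to[-1,1]$ and a rational $\epsilon\in(0,1)$, one can compute in NC a list of rational maps from $\mathbb R^k$ to $\mathbb R^M$ with the following property. For every $u\in\mathbb R^k$, some listed map $R$ is defined at $u$ and satisfies $\|R(u)-s(u)\|\le\epsilon$.*

*Proof.* First let $M=1$. It is enough to achieve error $2\epsilon$. Let $D\ge2$ exceed the degrees of the polynomials in the formula. We fix $u$, construct a suitable $R$, and then show that all possible outcomes can be listed.

*Step 1: a well-conditioned root.* Some polynomial $P(u,z)$ in the formula vanishes at $z=s(u)$ without vanishing identically in $z$. Otherwise the formula would hold for all $z$ near $s(u)$. Let $a(u)$ be a coefficient of $P(u,\cdot)$ of largest modulus, and put $f=P(u,\cdot)/a(u)$.

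Let $I=[s(u),s(u)+\epsilon]\subset[-2,2]$. For $D$ nodes in $I$ spaced $\epsilon/D$ apart, the Lagrange basis polynomials have coefficients at most $(3D/\epsilon)^D$ in modulus. Since one coefficient of $f$ is $1$,

$$\max_I|f|\ge\kappa:=D^{-1}\big(\epsilon/(3D)\big)^D.$$

Put $\tau=2^{-D-1}\kappa$ and $g=f+\tau z^D$. Then $|g(s(u))|\le\tau$ and $\max_I|g|\ge2^D\tau\ge D\tau$. So on $I$ the polynomial $g$ takes all the values $\tau,2\tau,\dots,D\tau$, or all their negatives.

The set $\{z\in I:|g'(z)|<\tau\}$ consists of at most $D-1$ intervals. On each of them, $g$ takes at most one of these values. Hence for some integer $i$ with $|i|\le D$, the polynomial $q=g-i\tau$ has a root $z_0\in I$ with $|q'(z_0)|\ge\tau$. All roots of $q$ have modulus at most $B=3/\tau$.

*Step 2: separating the root.* Take $\nu$ from Lemma 3.1. For $1\le l\le D$, round $q^{(l)}(z_0)$ toward zero to a number $c_l$ in the grid

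$$\mathcal G=\{\pm\nu((21/20)^n-1):n=0,1,\dots\}.$$

Since $|q^{(l)}(z_0)|\le D!\,2^{D+2}$, we may truncate $\mathcal G$ to polynomially many points. The rounding error is at most $(|c_l|+\nu)/20$. Define

$$w_l(z)=10\,\frac{q^{(l)}(z)-c_l}{|c_l|+\nu}.$$

Then $|w_l(z_0)|\le1/2$ for every $l$. By Lemma 3.1, every other complex root $z$ has $|w_l(z)|\ge2$ for some $l$.

*Step 3: extracting the root.* Put $C=(D+1)(D^2+1)^D$, and let $t$ be the least integer with $(4+DB)C2^{-t}\le\epsilon$. For $\alpha\in\{1,\dots,D^2\}$, set

$$W(z)=1+\sum_{l=1}^D\alpha^lw_l(z)^t.$$

We have $|W(z_0)-1|\le C2^{-t}$. At any other root, $W(z)$ is a polynomial in $\alpha$ of degree at most $D$, with a coefficient of modulus at least $2^t$. By interpolation at $D+1$ integer nodes, at most $D$ values of $\alpha$ give $|W(z)|<2^t/C$. There are at most $D-1$ other roots, so some $\alpha$ avoids this inequality at all of them.

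Fix that $\alpha$, and let $Z$ be the companion matrix of $q/\tau$. Then

$$R(u):=\operatorname{tr}\big(ZW(Z)^{-1}\big)=\sum_{q(z)=0}\frac z{W(z)}$$

differs from $z_0$ by at most $(4+DB)C2^{-t}\le\epsilon$. Hence $|R(u)-s(u)|\le2\epsilon$.

*Step 4: listing the outcomes.* Once $P,a,i,\alpha$ and $(c_1,\dots,c_D)$ are chosen, $R$ is a rational function of $u$ computable by determinants. The first four choices have polynomially many values. The tuple $(c_l)$ is determined by the signs at $(u,z_0)$ of the polynomials $a$ and $a\cdot(q^{(l)}-c)$, for $c\in\mathcal G$. These have $k+1$ variables, so their sign vectors can be listed in NC. This settles the case $M=1$.

For general $M$, compute a list for each $s_i$. For each listed function, describe by quantifier elimination the set where it is defined and within $\epsilon$ of $s_i$. List the sign vectors of all polynomials in these descriptions. For each sign vector, select one valid approximation of each $s_i$. ∎

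## 4. Summary of the algorithm.

### 4.1. Outline of the algorithm.

Let $K$ have the TPP. Its linear images $K_j=A_jK$ then have the TPP as well. After scaling the data and $\epsilon$, we may assume $K_j\subset[-1,1]^d$.

**Algorithm 4.1** Computing an $\epsilon$-description of $S=\sum_jK_j$.

1. Compute formulas for the sets $K_j$ and for the graphs of the coordinates of $s_j(\Lambda)$.
2. By Theorem 3.2, list rational maps $R=(R_1,\dots,R_N)$ that approximate $(s_1,\dots,s_N)$ within $\epsilon/N$. For each, describe the set $U_R\subset[-1,1]^{d\times d}$ on which it is defined and has this accuracy.
3. List all tuples $\pi=(E,I_0,\dots,I_d,R^0,\dots,R^d)$, with $E$ and the $I_a$ as in Lemma 2.3.
4. For each $\pi$, form the rational map
$$\tilde y_\pi(\omega)=\sum_{j\in E}y_j+\sum_{a=0}^d\sum_{j\in I_a}R^a_j(\Lambda_a)$$
of the parameter $\omega=((y_j),(\Lambda_a))\in\prod_{j\in E}K_j\times\prod_aU_{R^a}$.
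5. Eliminate $\omega$ and return the union of the images of these maps.

### 4.2. Correctness and complexity.

*Proof of Theorem 1.1(a).* Let $y_\pi(\omega)\in S$ be the exact sum (2.1). It is within $\epsilon$ of $\tilde y_\pi(\omega)$, and by Lemma 2.3 every point of $S$ has this form. So the output is an $\epsilon$-description.

There are polynomially many tuples $\pi$, and the dimension of $\omega$ is bounded in terms of $d$. The algorithm therefore consists of a bounded number of rounds, each making polynomially many independent calls to the routines of Section 2.1. Hence it is in NC.

To solve (1.1), let $A_j$ have rows $c_{0j}^\top,\dots,c_{mj}^\top$. Consider the pairs $(\pi,\omega)$ with $\tilde y_\pi(\omega)_i\le b_i+\epsilon$ for $i=1,\dots,m$. If there are none, the problem is infeasible. Otherwise select a pair whose zeroth coordinate is within $\epsilon$ of the infimum over these pairs. The exact sum $y_\pi(\omega)$ violates the constraints by at most $2\epsilon$ and exceeds the optimum by at most $3\epsilon$.

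The selection can be made by a first-order formula. Take the first admissible $\pi$. Then fix the coordinates of $\omega$ one at a time, each at the midpoint of the leftmost component of its admissible values. Let $x_j\in K$ be the lexicographically smallest preimage of the $j$th term of (2.1). Quantifier elimination identifies each coordinate of $x_j$ as a root of a univariate polynomial, which can be approximated in NC. Finally, replace $\epsilon$ by $\epsilon/3$. ∎

## 5. Packing many constraints into a few.

In this section $K$ lacks the TPP.

### 5.1. A local minimizer that is not global.

**LEMMA 5.1.** *There are points $u,v\in K$ and an affine function $\theta$, all with algebraic coordinates, such that $u$ is the unique global minimizer of $\theta$ on $K$, $v$ is a strict local minimizer, $\theta(u)=0$ and $\theta(v)=1$. Moreover, every linear function in some nonempty open set has at least two local minimizers on $K$.*

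*Proof.* Suppose that $K\cap\{\ell_0^\top x\le c\}$ is the disjoint union of nonempty compact sets $C_0,C_1$. Choose open sets $U_i\supset C_i$ with disjoint closures, and put $m_i(\ell)=\min\{\ell^\top x:x\in K\cap\overline U_i\}$.

For $\ell$ in a neighborhood $\Omega$ of $\ell_0$, both minima are smaller than every value on $K\setminus(U_0\cup U_1)$. They are thus attained inside the $U_i$, at local minimizers on $K$, and the smaller one is the global minimum.

The concave functions $m_i$ are differentiable almost everywhere. Where $m_i$ is differentiable, its minimizer is unique and equals the gradient. The two gradients differ, so $m_0\ne m_1$ on a nonempty open subset of $\Omega$. Choose $\ell$ there with both functions differentiable, and normalize. The required properties are first-order, so algebraic data exist. ∎

### 5.2. The packing lemma.

A *staged system* has variables $z_k\in K^{r_k}$ and affine equations

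$$L_k(z_k)=0\in\mathbb R,\qquad G_k(z)=0\in\mathbb R^g\qquad(k=1,\dots,n). \tag{5.1}$$

Here $G_k$ depends on $z_k$ and on at most two earlier variables. Each stage has a finite set of *pure states* in $K^{r_k}$, and we require:

1. Every pure state is a strict local minimizer of $L_k$ on $K^{r_k}$, with value $0$.
2. If the earlier variables are pure, then every $z_k\in K^{r_k}$ that satisfies the $k$th pair of equations is pure.

The pure states and the functions come from a fixed finite catalog with algebraic coefficients. Only $n$, the sequence of stage types and the wiring vary.

**LEMMA 5.2.** *There are an integer $q\ge1$ and a power of two $M$, depending only on the catalog, with the following property. Put $\alpha_k=M^{-2qk}$, $\epsilon_0=\alpha_{n+1}/(n+1)$, and*

$$\Phi(z)=\Big(\sum_k\alpha_kL_k(z_k),\ \ \sum_kk\alpha_kL_k(z_k),\ \ \sum_kM^{-k}G_k(z)\Big)\in\mathbb R^{g+2}. \tag{5.2}$$

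*If $z\in\prod_kK^{r_k}$ and $\|\Phi(z)\|\le\epsilon_0$, then (5.1) has a pure solution $\bar z$ with*

$$\|z_k-\bar z_k\|^q\le L_k(z_k)\qquad(k=1,\dots,n). \tag{5.3}$$

*Proof.* By requirement 1 and the Łojasiewicz inequality, choose $q$ and $\rho\in(0,1)$ such that (5.3) holds whenever $z_k$ is within $\rho$ of a pure state $\bar z_k$.

By requirement 2 and compactness, there is $\gamma>0$ with the following property. If the earlier variables are pure and $|L_k|,\|G_k\|\le\gamma$, then $z_k$ is within $\rho$ of a pure state that satisfies the $k$th equations exactly. One $\gamma$ serves all stages, because there are finitely many cases.

Below, $C$ denotes constants independent of $n$, $k$ and $M\ge2$. Write $e_i=L_i(z_i)$. Suppose that we have found pure $\bar z_1,\dots,\bar z_{k-1}$ satisfying (5.3) and the first $k-1$ stages. In particular, $e_i\ge0$ for $i<k$.

The combination $k\Phi_1-\Phi_2=\sum_i(k-i)\alpha_ie_i$ has no $k$th term, and its earlier terms are nonnegative. Hence

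$$\sum_{i<k}\alpha_ie_i\le(k+1)\epsilon_0+\sum_{i>k}(i-k)\alpha_i|e_i|\le C\alpha_{k+1}.$$

Together with $|\Phi_1|\le\epsilon_0$, this gives $|e_k|\le C\alpha_{k+1}/\alpha_k\le C/M$. Together with (5.3), it gives

$$\|z_i-\bar z_i\|\le CM^{-2(k+1-i)}\qquad(i<k).$$

Since $G_i$ involves only stages up to $i$ and vanishes at $\bar z$, the same bound holds for $\|G_i(z)\|$. The last component of $\Phi$ now yields

$$\|G_k(z)\|\le M^k\epsilon_0+C\sum_{i<k}M^{k-i}M^{-2(k+1-i)}+C\sum_{i>k}M^{k-i}\le C/M.$$

Replacing the earlier variables by their pure states changes $G_k$ by at most $C/M$. If $M$ is large enough in terms of $C$ and $\gamma$, we obtain $\bar z_k$, and the induction continues. ∎

The lemma gives a reduction to (1.1). Write $\Phi(z)=\sum_jA_jx_j-b$, where $x_1,\dots,x_N\in K$ are the $N=O(n)$ blocks. Round the coefficients to $O(n)$ bits, so that the resulting map $\tilde\Phi$ differs from $\Phi$ by at most $\epsilon_0/3$ on $K^N$. This can be done in NC, since only finitely many fixed algebraic numbers occur. Impose the $2(g+2)$ inequalities $\|\tilde\Phi\|\le\epsilon_0/3$, and set $\epsilon=\epsilon_0/3$.

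If (5.1) has a pure solution, this instance is feasible. If it has none, Lemma 5.2 shows that no point of $K^N$ is $\epsilon$-feasible.

### 5.3. Gates.

Take $u,v,\theta$ from Lemma 5.1. A *gate* is a stage with variable $(x_{00},x_{01},x_{10},x_{11})\in K^4$. Its pure states have one entry equal to $v$ and three equal to $u$. Write $\theta_{ab}=\theta(x_{ab})$ and $L=\sum_{a,b}\theta_{ab}-1$. The other equations are

$$\sum_{a,b}x_{ab}=3u+v,\qquad\theta_{10}+\theta_{11}=\sigma,\qquad\theta_{01}+\theta_{11}=\sigma'.$$

The inputs $\sigma,\sigma'$ are constants in $\{0,1\}$ or outputs of earlier stages. The output of the gate is $1-\theta_{11}$.

Requirement 1 holds because $u$ and $v$ are both strict local minimizers of $\theta$. For requirement 2, let $\sigma,\sigma'\in\{0,1\}$. The numbers $\theta_{ab}$ form a probability distribution with these marginals. So $\theta_{\sigma\sigma'}=1$ and the other three vanish. Those three blocks must equal $u$, and the first equation then gives $x_{\sigma\sigma'}=v$. The output is the NAND of the inputs.

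*Proof of Theorem 1.1(b).* Translate a NAND circuit with constant inputs into a staged system, and add the equation $\theta_{11}=0$ to its last gate. The system has a pure solution exactly when the circuit outputs $1$. This question is P-complete [14]. Here $g=p+3$, so the reduction above has $m=2p+10$.

For the size bound, take $n$ unconnected gates with constant inputs $(\sigma_k,0)$, where $\sigma\in\{0,1\}^n$. The map (5.2) has the form $\Psi(z)-b_\sigma$, with a linear part $\Psi$ that does not depend on $\sigma$. All the $b_\sigma$ have the same first coordinate $\beta$. Let $S=\Psi(K^{4n})$.

Each $\sigma$ has a unique pure solution $z^\sigma$, and $b_\sigma=\Psi(z^\sigma)\in S$. Since every $L_k$ vanishes at pure states, (5.3) shows that distinct $\sigma$ give points $b_\sigma$ more than $\epsilon_0$ apart.

Suppose that $y=\Psi(z)\in S$ satisfies $\|y-b_\sigma\|\le\epsilon_0$ and $y_1\le\beta+4\eta$. By (5.3), $\sum_k\alpha_k\|z_k-z^\sigma_k\|^q\le4\eta$. Therefore

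$$\|y-b_\sigma\|\le C(4\eta/\alpha_n)^{1/q}.$$

Choose $\eta=2^{-O(n)}$ such that both this bound and $2\eta$ are at most $\epsilon_0/8$. Round $\Psi$ to $O(n)$ bits with error at most $\eta$ on $K^{4n}$. Let $T$ be defined by any $\eta$-description of the rounded sum.

The set $T\cap\{y_1\le\beta+2\eta\}$ has a point within $2\eta$ of each $b_\sigma$. It has no point at distance exactly $\epsilon_0/2$ from any $b_\sigma$. It therefore has at least $2^n$ components. By the component bound of Section 2.1, the description has size $2^{\Omega(n)}$. ∎

### 5.4. Free bits.

**LEMMA 5.3.** *Suppose that $K$ also fails the ratio condition. Then for some $r$ there are distinct points $P_0,P_1\in K^r$ and an affine function $L$, all algebraic, such that both points are strict local minimizers of $L$ on $K^r$ with value $0$, and the line through them contains no other point of $K^r$.*

*Proof.* Call $(x,y)$ a pair if $x,y$ are strict local minimizers of a common linear function. Say that it excludes $t\in\mathbb R$ if $(1-t)x+ty\notin K$. Each pair excludes an open set.

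The pair $(u,v)$ excludes every $t<0$, because $u$ is the global minimizer of $\theta$. It also excludes an interval $(1-\gamma,1)$, because $v$ is a local minimizer. The reversed pair excludes every $t>1$ and the interval $(0,\gamma)$. By hypothesis every $t\in[\gamma,1-\gamma]$ is excluded by some pair, and finitely many pairs suffice by compactness.

Let $(x_i,y_i)$ run over these pairs and $(u,v)$, with linear functions $\ell_i$. Put

$$P_0=(x_1,y_1,x_2,y_2,\dots),\qquad P_1=(y_1,x_1,y_2,x_2,\dots).$$

Let $L$ be the sum over $i$ of $\ell_i$ applied to blocks $2i-1$ and $2i$, minus its common value at $P_0$ and $P_1$. These data have the stated properties. For this $r$ the properties are first-order, so algebraic data exist. ∎

**LEMMA 5.4.** *A compact $C^2$ submanifold $K$ without boundary that lacks the TPP fails the ratio condition.*

*Proof.* By Sard's theorem, almost every linear function has only nondegenerate critical points on $K$. By Lemma 5.1, some $\ell$ therefore has distinct nondegenerate local minimizers $x$ and $y$. Suppose that the ratio condition holds with $t$. We claim that $z=(1-t)x+ty$ is another nondegenerate local minimizer of $\ell$.

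By the implicit function theorem, $x$ and $y$ extend to $C^1$ families $x(\lambda),y(\lambda)$ of nondegenerate local minimizers for $\lambda$ near $\ell$. Take a chart with Jacobian $J$, in which the linear function has Hessian $H$. Differentiating the criticality equation gives

$$Dx=-JH^{-1}J^\top. \tag{5.4}$$

So $Dx$ is negative semidefinite, and its range is the tangent space $T_xK$. The same holds for $y$.

The map $z(\lambda)=(1-t)x(\lambda)+ty(\lambda)$ takes values in $K$. Its derivative is negative semidefinite with range $T_xK+T_yK$, and this range must lie in $T_zK$. The three tangent spaces have equal dimension, so they coincide. Hence $z(\lambda)$ is a critical point for every $\lambda$ near $\ell$.

Let $\zeta(\lambda)$ be the coordinates of $z(\lambda)$ in a chart, and let $J,H$ now refer to that chart. Differentiating the criticality equation gives $H\,D\zeta=-J^\top$. Since $J^\top$ has full row rank, $H$ is invertible, and (5.4) holds for $z$. As $Dz$ is negative semidefinite, $H$ is positive definite. This proves the claim.

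Repeating the argument shows that all points $x+t^k(y-x)$ are critical for $\ell$. They converge to $x$, but a nondegenerate critical point is isolated. ∎

*Proof of Theorem 1.1(c).* Lemma 5.3 gives a new type of stage. Its pure states are $P_0$ and $P_1$, and its equations confine the variable to the line through them. Its output is an affine function equal to $0$ at $P_0$ and $1$ at $P_1$. Use such stages as the inputs of a NAND circuit whose output is required to be $1$. The system has a pure solution exactly when the circuit is satisfiable, so Section 5.2 gives NP-hardness.

For manifolds, the ratio condition fails by Lemma 5.4. If $K$ is in convex position, it fails because no point strictly between $u$ and $v$ belongs to $K$. ∎

## 6. Examples.

### 6.1. Circles.

The unit circle has the TPP. Linear programs in arbitrarily many unit-modulus complex variables, with a fixed number of constraints, are therefore solvable in NC.

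The set $\{z\in\mathbb C:|z|\in\{1,2\}\}$ is a smooth manifold without the TPP. Allowing two amplitudes thus makes the problem NP-hard for some fixed $m$, although every nonzero linear function still has a unique minimizer on a block.

### 6.2. Coupled trust regions.

Let $\phi$ be a fixed list of rational quadratic functions on $\mathbb R^n$ that includes the coordinates and $\|x\|_2^2$. Let $K$ be the image of the Euclidean unit ball under $\phi$.

**COROLLARY 6.1.** *If some linear combination of the $\phi_i$ has a Hessian whose smallest eigenvalue is simple, then (1.1) is NP-hard for some fixed $m$. Otherwise it is solvable in NC for every fixed $m$.*

*Proof.* The set $K$ is in convex position, since $x_0$ is the only minimizer of $\|x-x_0\|_2^2$. Suppose that $Q$ is a Hessian with simple smallest eigenvalue. For large $\beta$, the function $x^\top Qx-\beta\|x\|_2^2$ has exactly two minimizers on the ball, so the TPP fails.

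In the other case we follow Martínez [17]. At a local minimizer on the ball, the Hessian of the Lagrangian is positive semidefinite on a hyperplane. It therefore has at most one negative eigenvalue. Since its smallest eigenvalue is multiple, it has none, and the minimizer is global. By Lemma 5.1, $K$ has the TPP. ∎

The second case includes Hermitian quadratic functions on a complex ball.

### 6.3. A block with two quadratic constraints.

For rational $r\in[0,1]$, let $K_r=\{x\in\mathbb R:r^2\le x^2\le1\}$. This family shows all three kinds of behavior.

| Inner radius | Complexity of (1.1) for large fixed $m$ |
|---|---|
| $r=0$ | in NC |
| $0<r<1/3$ | P-hard and solvable in polynomial time |
| $1/3<r\le1$ | NP-hard |

Indeed, $K_r$ has the TPP only for $r=0$. For $r>0$, the points $-1$ and $r$ are strict local minimizers of $x$. Applied to them in both orders, the ratio condition forces $(r-1)/2\le-r$, that is, $r\le1/3$. Appendix A gives the polynomial-time algorithm for the middle row.

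## 7. Conclusion and discussion.

For fixed compact semialgebraic blocks, the two-piece property separates NC from P-hardness, and polynomial from exponential description size. For smooth blocks without boundary and for blocks in convex position, it separates NC from NP-hardness.

We have not classified sequential polynomial time for all semialgebraic blocks. The remaining sets lack the TPP but satisfy the ratio condition. They are all P-hard, and Section 6.3 shows that some are solvable in polynomial time. We do not know whether all are. The exponents in Algorithm 4.1 also grow quickly with $m$, and we make no claim of practical efficiency.

## Appendix A. A polynomial-time algorithm for $K_r$ with $0<r<1/3$.

By bisection on the objective value, it suffices to solve $\sum_ja_jx_j+e=b$ exactly. Here $a_j\in\mathbb Q^d$ with $d$ fixed, $x_j\in K_r$, and the slack vector $e$ lies in a given box.

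### A.1. Reduction to binary choices.

Suppose that a solution exists, and restrict each $x_j$ to the interval of $K_r$ that contains it. Minimize the objective with coefficients $(\eta,\eta^2,\dots)$ over the resulting polytope, for small $\eta>0$. For every basis, the reduced costs of the nonbasic variables are nonzero. Their signs can be computed from the basis alone. At an optimal basis, these signs say which end of its interval each nonbasic variable occupies.

We enumerate the polynomially many bases, together with an interval for each basic $x_j$. Flip the signs of the nonbasic $x_j$ with negative reduced cost, and of their columns. For one of the enumerated choices there is then a solution with every nonbasic $x_j$ in $\{-1,r\}$. Call these variables *binary*. All other variables range over fixed intervals.

A partial assignment of the binary variables is *valid* if the system is feasible with the unassigned binary variables in $[-1,r]$. Linear programming tests this. The assignment is *dead* if no completion in $\{-1,r\}$ is feasible.

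The midpoint $(r-1)/2$ lies in $K_r$ with margin $\delta=(1-3r)/2>0$. Fix an integer $s\ge d2^d/\delta$.

### A.2. Extending two assignments at once.

We describe a recursive procedure. It receives two valid assignments $\sigma,\tau$ with the same domain. It either finds a solution in $K_r^N$ or correctly declares one of the two dead.

The procedure also receives triples $(\mu_i,\Delta_i,h_i)$ for $i=1,\dots,k$, with $\mu_i\in\mathbb Q^d$ and $h_i>0$. The $\Delta_i$ are disjoint sets of $s$ indices on which $\sigma$ and $\tau$ differ. With $w_i=\sum_{j\in\Delta_i}\operatorname{sgn}(\mu_i^\top a_j)a_j$, we maintain:

- $\mu_i^\top w_l=0$ for $l<i$;
- $|\mu_i^\top a_j|\ge h_i$ for $j\in\Delta_i$;
- $|\mu_i^\top a_j|\le h_i$ if $j$ is unassigned or lies in $\Delta_l$ with $l>i$.

The $w_i$ are thus independent, so $k\le d$. The *deficiency* is the dimension of the span of the unassigned columns modulo the span of the $w_i$.

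*Deficiency zero.* Average two feasible points that witness the validity of $\sigma$ and $\tau$. The variables on which the assignments differ are now at the midpoint. Move the unassigned variables, keeping their total contribution fixed, until at most $d$ are fractional. Round these to $\{-1,r\}$.

The correction needed is a vector $f=\sum_l\gamma_lw_l$ with $|\mu_i^\top f|\le2dh_i$. We have $\mu_i^\top w_i\ge sh_i$, and $|\mu_i^\top w_l|\le sh_i$ for $l>i$. Hence

$$|\gamma_i|\le\frac{2d}s+\sum_{l>i}|\gamma_l|,\qquad\text{so}\qquad|\gamma_i|\le\frac{d2^d}s\le\delta.$$

Shifting each $x_j$ with $j\in\Delta_i$ by $\gamma_i\operatorname{sgn}(\mu_i^\top a_j)$ gives a solution in $K_r^N$.

*Positive deficiency.* Choose $\mu$ orthogonal to all $w_i$ but not to all unassigned columns. Start two lists, $\{\sigma\}$ and $\{\tau\}$. Treat the unassigned indices $j$ with $\mu^\top a_j\ne0$ in order of decreasing $|\mu^\top a_j|$, as follows.

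1. Replace each member of each list by its valid extensions to $j$.
2. While two members, one from each list, differ on a set $\Delta$ of $s$ indices treated in this call, recurse on them with the added triple $(\mu,\Delta,|\mu^\top a_j|)$. Delete the one declared dead.

After the last index, recurse on pairs from the two lists without adding a triple, again deleting dead members. Stop as soon as a solution is found or a list is empty. In the latter case, the assignment that started that list is dead.

Every recursive call has smaller deficiency. Either the span of the $w_i$ has grown by a combination of previously unassigned columns, or all remaining columns lie in $\mu^\perp$. So the recursion has depth at most $d$.

After step 2, each member of one list differs in fewer than $s$ newly treated indices from any member of the other. Both lists therefore have size $O(N^s)$, and the total time is polynomial.

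Finally, for each enumerated choice whose empty assignment is valid, run the procedure on two copies of that assignment. If a solution exists, then for some choice the empty assignment is not dead, and the procedure returns a solution. ∎
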